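# Optimal storage in vector Hopfield networks: capacity, retrieval error and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $N$ unit spins in $\mathbb R^d$ with arbitrary symmetric pairwise couplings, storing $P=\alpha N$ independent uniform patterns. For Hebbian couplings, the replica solution predicts a capacity $\alpha_c\propto1/d$, and loads $\alpha\propto d$ allow only transient denoising. We determine, up to absolute constants, how far any symmetric learning rule can improve on this. For $d$ above an absolute constant, error $\varepsilon$ below an absolute constant, and $N\to\infty$, the optimal capacity is of order $1+\varepsilon d$.

In one direction, we construct bounded couplings that store order $\varepsilon Nd$ patterns as attractors of the usual dynamics. They retrieve from random cues of any fixed positive overlap, with constants and minimal dimension depending on that overlap. In the other direction, for $C\le\alpha\le cd$, no symmetric couplings can confine even half of the patterns by energy barriers at error $c\alpha/d$. We also show that the Hessian gap of all memories but one, relative to the coupling and field scale, is at most of order $\varepsilon+1/d$. The construction attains this order when $\varepsilon\ge1/d$.

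## I. Introduction

An associative memory stores patterns as minima of an energy. Its capacity can be limited by the learning rule or by the architecture. For Ising neurons the two limits differ by a constant factor: the Hebbian capacity [1] and Gardner's optimal capacity [2] are both proportional to the number of neurons.

Nicoletti, D'Amico and Negri [3] studied the Hebbian network with $d$-dimensional vector spins and found two very different scales. Their replica solution has memory states only up to $\alpha_c\simeq4/(27d)$. Yet the first step of the dynamics denoises a cue up to $\alpha\propto d$, an instance of the transient retrieval of Ref. [4]. They asked whether these scalings survive if the couplings are learned by pseudo-likelihood, and what unlearning procedures would change.

Earlier work gives three partial indications. Galitski [5] obtains Hebbian capacities that grow with dimension by replacing spheres with complex projective spaces. Gardner-type replica computations for clock neurons [6] and for the token perceptron [7] count the constraints that a single neuron can satisfy, without imposing symmetry or stability. For graded scalar neurons, Cohen and Lengyel [8] find that minimal-norm couplings lose stability before their fixed points disappear. To our knowledge, the optimal relation between load and error for stable vector memories has not been determined.

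**Contributions.** We keep the spins, the pairwise energy and the dynamics of Ref. [3], and optimize over the couplings. All our results are rigorous and do not rely on the replica method.

The construction starts from the projection rule [9]. It borrows silent neurons from sparse coding [10], and the division into a scaffold and a readout from Ref. [11]. Auxiliary neurons and separated coupling scales are also established devices [12, 13]. The impossibility result rests on algebraic relations that symmetry imposes between different memories.

**Summary of results.** The patterns are independent and uniform, and $d$ is large.

- *Static retrieval reaches the scale of transient denoising* (Section III). At any fixed error $\varepsilon$, loads of order $\varepsilon d$ are stored as attractors. This exceeds the Hebbian capacity by a factor of order $d^2$.
- *Accurate memories are soft* (Section III C). For any symmetric couplings, all memories but one have relative Hessian gap $O(\varepsilon+1/d)$.
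- *No symmetric rule does better than a constant factor* (Section IV). For $C\le\alpha\le cd$, the error is at least of order $\alpha/d$. Consequently, for small $\varepsilon$,

$$\alpha_c(\varepsilon,d)\asymp1+\varepsilon d .$$

**Outline of the paper.** Section II defines storage. Section III gives the construction and treats linear stability. Section IV proves the lower bound on the error, and Section V discusses the results. The appendices contain the remaining proofs.

## II. Model definition

A configuration is $S=(S_1,\dots,S_N)$ with $S_i\in\mathbb R^d$ and $|S_i|=1$. The couplings form a symmetric $Nd\times Nd$ matrix $J$ with vanishing diagonal blocks $J_{ii}$. The energy and the synchronous *versor rule* of Ref. [3] are

$$\mathcal H(S)=-\tfrac12\,S\cdot JS,\qquad S_i(t+1)=\frac{(JS(t))_i}{|(JS(t))_i|}.\tag{1}$$

A spin in zero field may take any value.

A stationary point satisfies $JS=\Lambda S$, where $\Lambda$ multiplies site $i$ by a scalar $\lambda_i$, its *local field*. The Hessian is the restriction of the quadratic form $\Lambda-J$ to the tangent space $\{v: v_i\cdot S_i=0\text{ for all }i\}$. This space has codimension $N$.

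The pattern spins $\xi_i^\mu$, $\mu=1,\dots,P$, are independent and uniform on the unit sphere. We write $\Xi$ for the $Nd\times P$ matrix of patterns. The *error* of $S$ relative to $\xi$ is one minus the Mattis magnetization:

$$\operatorname{err}(S,\xi)=1-\frac{S\cdot\xi}{N}=\frac{|S-\xi|^2}{2N}.$$

We say that $J$ *stores $\xi$ with error $\varepsilon$* if some nonempty open set $U\subset\{S:\operatorname{err}(S,\xi)\le\varepsilon\}$ satisfies

$$\inf_U\mathcal H<\min_{\partial U}\mathcal H .\tag{2}$$

This is a weak form of Newman's barrier criterion [14], since the barrier can be arbitrarily low. Any strict local minimum with error below $\varepsilon$ suffices.

The capacity $\alpha_c(\varepsilon,d)$ is the supremum of the loads at which, with high probability, some $J$ stores all patterns with error $\varepsilon$. "With high probability" means with probability tending to one as $N\to\infty$ at fixed $d,\alpha,\varepsilon$.

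As in Ref. [3], a *cue of overlap $m$* for pattern $\mu$ is

$$S_i(0)=m\,\xi_i^\mu+\sqrt{1-m^2}\,\pi_i ,\tag{3}$$

with independent uniform unit vectors $\pi_i\perp\xi_i^\mu$. The letter $K$ denotes absolute constants that may change from line to line.

## III. The network below saturation

### A. Gated projection couplings

The projection rule, corrected to remove its self-couplings, already removes the decay with $d$.

**Proposition 1.** *If $d$ exceeds an absolute constant and $\alpha\le1$, then with high probability some $J$ has every pattern as a strict local minimum.*

The short proof is in Appendix A. This rule cannot go further. A projector on $P$ patterns has $P$ flat directions, and the norm constraints remove at most $N$ of them. We remove the others by letting each memory silence its own random set of sites.

Fix a cue overlap $m_0\in(0,1]$ and a tolerance $\varepsilon\in(0,1]$. Let $q>0$ be sufficiently small, depending only on $m_0$, and set

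$$\kappa=4^{-9}m_0,\qquad \theta=(1+\kappa^2)^{-1/2},\qquad h=q^{2/3},\qquad \rho=\sqrt{1-h^2},\qquad\eta=q^3,$$

$$n=\lfloor\varepsilon N/7\rfloor,\qquad D=d-1,\qquad\tau=\eta n/N,\qquad A=1+h/2,\qquad B=1-h/2 .$$

Assume $\eta D\ge1$ and take $P=\lfloor\eta nD\rfloor\ge n$. Smaller loads are handled by adding independent dummy patterns.

Write $\mathbb R^d=\mathbb R^D\oplus\mathbb Re$ and divide the $N$ sites into four groups:

- a set $I$ of $n$ *memory sites*, with spins $(y_i,x_i)\in\mathbb R^D\oplus\mathbb R$;
- $n$ *gates*, one for each $i\in I$, with $e$-components $g_i$;
- $n$ *anchors*, with $e$-components $b_j$;
- the remaining *output sites*, with configuration $S_O$.

The averages of $x_i,g_i,b_j$ are denoted by $\bar x,\bar g,\bar b$.

For each $\mu$, draw $T_\mu\subset I$ by including each site independently with probability $q$. These sites are *silent* for $\mu$, and the other memory sites are *active*. Put $z_i^\mu=0$ on silent sites. On active sites, let $z_i^\mu$ be the normalized $\mathbb R^D$-component of $\xi_i^\mu$.

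Let $Z$ be the matrix with columns $z^\mu$, let $V$ be their span, let $\Pi$ be the orthogonal projector on $V$, and put $Q=\mathbb I-\Pi$. Define

$$R=\rho^{-1}\,\Xi_O\,(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T},\qquad W=\Pi-\tau R^{\mathsf T}R-Q\Delta Q .$$

Thus $R(\rho z^\mu)=\xi_O^\mu$. The symmetric block-diagonal matrix $\Delta$ is chosen to make $W_{ii}=0$. Appendix A shows that, with high probability, it exists and

$$\|\Delta\|\le K\eta,\qquad\|R\|^2\le KN/n .\tag{4}$$

The energy is

$$\mathcal H=-\tfrac12\,y\cdot Wy-\tau\,S_O\cdot Ry-\sum_{i\in I}x_i(A\bar b+Bg_i)+\theta B\,\bar b\sum_{i\in I}g_i-\frac6n\sum_{j<k}b_jb_k .\tag{5}$$

It has the form (1), with no self-couplings and $\|J\|\le K$. It is invariant under reversing all $x_i,g_i,b_j$, an operation we call the *mirror*.

Put

$$u=Wy+\tau R^{\mathsf T}S_O,\qquad f_i=A\bar b+Bg_i,\qquad\Phi=6\bar b+A\bar x-\theta B\bar g .$$

The fields, and the memory state $S^\mu$, are as follows.

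| Site | Field | Spin in $S^\mu$ | Local field in $S^\mu$ |
|---|---|---|---|
| active memory site | $(u_i,f_i)$ | $(\rho z_i^\mu,h)$ | $1$ |
| silent memory site | $(u_i,f_i)$ | $(0,1)$ | $2$ |
| gate of an active site | $B(x_i-\theta\bar b)\,e$ | $-e$ | $B(\theta-h)$ |
| gate of a silent site | $B(x_i-\theta\bar b)\,e$ | $e$ | $B(1-\theta)$ |
| anchor | $(\Phi-6b_j/n)\,e$ | $e$ | in $[3,8]$ |
| output site | $\tau(Ry)_i$ | $\xi_i^\mu$ | $\tau$ |

In this state $u=\rho z^\mu$, so it is an exact fixed point. It differs from $\xi^\mu$ on at most $3n$ sites, and its error is at most $6n/N<\varepsilon$.

### B. Retrieval dynamics

**Theorem 2.** *For every $m_0\in(0,1]$ there are $c,d_1>0$, depending only on $m_0$, with the following property. Fix $d\ge d_1$, $\varepsilon\in(0,1]$ and $\alpha\le c\,\varepsilon d$. For the couplings (5):*

1. *With high probability, $\|J\|\le K$ and every $S^\mu$ is a fixed point with error below $\varepsilon$, local fields in $(0,K]$, and smallest Hessian eigenvalue at least $c\varepsilon$.*
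2. *With high probability, for every $\mu$, the versor rule converges to $S^\mu$ from every $S(0)$ with $|S(0)-S^\mu|^2\le c\varepsilon N$.*
3. *For each given $\mu$ and $m\in[m_0,1]$, the versor rule started from the cue (3) converges with high probability to $S^\mu$ or to its mirror image. The probability is over the patterns, the silent sets and the cue.*

*In parts 2 and 3, the squared distance to the limit is at most $KNe^{-ct}$.*

The proof is in Appendix B, and its mechanism is the following. The anchors align after one step. The projector then produces a weak field $u_i$ on the sites that are silent for the cued pattern. Their gates detect this and raise $f_i$ from $h$ to $2$, which damps the response of those sites.

The vector $z^\mu$ vanishes on $T_\mu$ and is unaffected by the damping. Every direction of $V$ orthogonal to $z^\mu$ has a fraction of order $q$ of its weight on $T_\mu$, and so it contracts. The output sites read off the pattern.

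### C. Linear stability

The gap in Theorem 2 closes as the error decreases. The next result shows that this is unavoidable.

**Theorem 3.** *Fix $d\ge2$ and $\alpha>0$. With high probability, the following holds for every symmetric $J$, every $\varepsilon>0$ and all $\mu\ne\nu$. Let $S,S'$ be stationary points with errors at most $\varepsilon$ relative to $\xi^\mu,\xi^\nu$. Let $L$ bound $\|J\|$ and the absolute values of their local fields. Then at least one of the two Hessians has an eigenvalue at most $64L(\varepsilon+1/d)$.*

*Proof.* Put $c_i=S_i\cdot S_i'$ and $\chi=N^{-1}\sum_ic_i^2$. Let $\gamma$ be the smaller of the two lowest eigenvalues.

The vector $v=S'-cS$, with $(cS)_i=c_iS_i$, is tangent at $S$, and $|v|^2=N(1-\chi)$. Since $(\Lambda-J)S'=(\Lambda-\Lambda')S'$,

$$v\cdot(\Lambda-J)v=\sum_i(\lambda_i-\lambda_i')(1-2c_i^2)+(cS)\cdot(\Lambda-J)(cS).$$

Add the same identity with $S$ and $S'$ exchanged. The sums cancel, which leaves $\gamma(1-\chi)\le2L\chi$. Together with the trivial bound $\gamma\le2L$, this gives $\gamma\le4L\chi$.

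By Hoeffding's inequality, with high probability $N^{-1}\sum_i(\xi_i^\mu\cdot\xi_i^\nu)^2\le2/d$ for all pairs. The triangle inequality gives $\sqrt\chi\le\sqrt{2/d}+2\sqrt{2\varepsilon}$, so $\chi\le4/d+16\varepsilon$. ∎

For $\varepsilon\ge1/d$, the couplings (5) therefore have the optimal order of stiffness.

## IV. The network above saturation

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ such that, if $C_1\le\alpha\le c_1d$, then with probability at least $1-4e^{-P}$ no symmetric $J$ stores half or more of the patterns with error $c_1\alpha/d$. This holds even if self-couplings are allowed.*

Note that $J$ has about $N^2d^2/2$ entries, while the patterns have only $\alpha N^2(d-1)$ degrees of freedom. Counting couplings would therefore not reveal any obstruction when $\alpha\ll d$.

### A. Symmetry relations between memories

If $S^\mu$ and $S^\nu$ are stationary for the same symmetric $J$, then $S^\nu\cdot JS^\mu=S^\mu\cdot JS^\nu$ gives

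$$S^\nu\cdot(\Lambda^\mu-\Lambda^\nu)S^\mu=0.\tag{6}$$

The couplings have disappeared. There are about $P^2/2$ relations and only $NP$ local fields available to satisfy them.

The projection rule makes the relations trivial by using the same local fields for all patterns. We will show that barriers force order $P^2$ of them to be independent. The following lemma, proved in Appendix C, turns this independence into a distance.

**Lemma 5.** *Let $F:\mathbb C^a\times\mathbb C^m\to\mathbb C^k$ be a polynomial map of degree at most three, with $m<k\le a$. Let $\mathcal Z\subset\mathbb C^a$ be the projection of the set of zeros of $F$ at which $DF$ has rank $k$. If $G$ is a standard real Gaussian vector in $\mathbb R^a$, then for all $r,s>0$,*

$$\Pr\{\operatorname{dist}(G,\mathcal Z)<r\}\le9^k\,e^{r^2/2s}\,(2s)^{(k-m)/2}.$$

It is essential that the bound does not depend on $a$, which in our application is $NdP$.

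### B. The error floor

*Proof of Theorem 4.* Take $C_1\ge80$ and $c_1\le1/3$, and put $\varepsilon=c_1\alpha/d\le1/8$. Write $\xi_i^\mu=G_i^\mu/|G_i^\mu|$, with $G$ a standard Gaussian array. We work on the event

$$\Xi^{\mathsf T}\Xi\succeq\tfrac N2\,\mathbb I,\qquad|\sqrt d\,\Xi-G|\le3\sqrt{NP},\tag{7}$$

where $|\cdot|$ is the Euclidean norm of the whole array.

For small $c_1$, the first inequality fails with probability at most $2e^{-P}$, by Lemma 7 in Appendix A. The left side of the second is a 1-Lipschitz function of $G$. Its mean square is at most $2NP$, because $\mathbb E(|G_i^\mu|-\sqrt d)^2\le\mathbb E(|G_i^\mu|^2-d)^2/d=2$. By Gaussian concentration, the second inequality fails with probability at most $e^{-NP}$.

Suppose that $J$ stores $p_0=\lceil P/2\rceil$ of the patterns.

*Step 1: nondegenerate minima.* The strict inequalities (2) persist under small perturbations of $J$. For each $S$, the map $J\mapsto JS$ sends the symmetric matrices onto $\mathbb R^{Nd}$. By parametric transversality, almost every symmetric $J$ therefore has only nondegenerate stationary points.

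After a perturbation, each stored pattern thus has a nondegenerate local minimum $S^\mu$ with error at most $\varepsilon$. The kernel of $\Lambda^\mu-J$ meets the tangent space at $S^\mu$ only at zero. Hence

$$\dim\ker(\Lambda^\mu-J)\le N.\tag{8}$$

*Step 2: independent memories.* Suppose the matrix with columns $S^\mu$ has a kernel of dimension $j$. Evaluating its difference from the corresponding pattern matrix on an orthonormal basis of that kernel gives, by (7),

$$jN/2\le\sum_\mu|S^\mu-\xi^\mu|^2\le2\varepsilon Np_0 .$$

So $j\le p_0/2$. We can choose $p=\lceil P/4\rceil$ linearly independent memories, which we order by their labels.

*Step 3: independent relations.* For $\nu<\mu$, consider the cubic polynomials

$$F_{\mu\nu}(X,\Lambda)=X^\nu\cdot(\Lambda^\mu-\Lambda^\nu)X^\mu$$

in the variables $X\in\mathbb C^{NdP}$ and $\Lambda\in\mathbb C^{NP}$. Evaluate them at $X^\mu=\sqrt d\,S^\mu$ and the corresponding local fields. For labels outside the stored set, put $X^\mu=\sqrt d\,\xi^\mu$ and $\Lambda^\mu=0$.

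For pairs of chosen memories, $F_{\mu\nu}=0$ by (6), and

$$\nabla_{X^\mu}F_{\mu\nu}=\sqrt d\,(\Lambda^\mu-J)S^\nu .$$

Let $\mu$ be the $j$-th chosen label. By (8), at least $(j-1-N)_+$ of these gradients are linearly independent as $\nu$ runs over the earlier chosen labels. Keep exactly that many.

The polynomial $F_{\mu\nu}$ does not involve $X^{\mu'}$ for $\mu'>\mu$. The Jacobian of the retained system is therefore block triangular, and it has full rank

$$k=\sum_{j=1}^p(j-1-N)_+=\tfrac12(p-N)(p-N-1)\ge P^2/40 .$$

Here we used $P\ge80N$. The number of local fields is $m=NP\le k/2$.

*Step 4: the union bound.* By (7),

$$|X-G|\le\sqrt{2\varepsilon NPd}+3\sqrt{NP}=\bigl(\sqrt{2c_1}+3/\sqrt\alpha\bigr)P<\delta P,$$

where $\delta$ is as small as we wish if $c_1$ is small and $C_1$ is large.

The retained system is determined by a set of pairs of labels. It is therefore one of at most $2^{P^2/2}\le2^{20k}$ deterministic systems. Apply Lemma 5 to each, with $r=\delta P$ and $s=\delta^2$. The probability that $G$ lies within $\delta P$ of any of the corresponding sets $\mathcal Z$ is at most

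$$\Bigl[9\,(2e)^{20}\,(2\delta^2)^{1/4}\Bigr]^k\le e^{-k}\le e^{-P}$$

for a small absolute $\delta$. Adding the failure probability of (7) completes the proof. ∎

### C. The optimal capacity

**Corollary 6.** *There are absolute constants $c,C,d_0,\varepsilon_0>0$ such that, for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,(1+\varepsilon d)\le\alpha_c(\varepsilon,d)\le C\,(1+\varepsilon d).$$

*Proof.* The lower bound follows from Proposition 1 and from Theorem 2 with $m_0=1$.

For the upper bound, put $\alpha_*=\max(C_1,\varepsilon d/c_1)$. If $\varepsilon\le c_1^2$ and $d\ge C_1/c_1$, then $\alpha_*\le c_1d$ and $\varepsilon\le c_1\alpha_*/d$. A network storing more than $\lceil\alpha_*N\rceil$ patterns would store the first $\lceil\alpha_*N\rceil$ of them. Theorem 4 excludes this, after a slight decrease of $\varepsilon_0$ and increase of $d_0$ to absorb the rounding. ∎

## V. Discussion

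*First-step retrieval as a benchmark.* According to the large-$d$ formula of Ref. [3], one Hebbian step from an uncorrupted pattern gives overlap $(1+\alpha/d)^{-1/2}$. This is an error close to $\alpha/(2d)$ when $\alpha\ll d$. For $1\ll\alpha\ll d$, Theorems 2 and 4 show that the best error of a *stable* memory has the same order.

The loss of static retrieval with growing $d$ is thus a property of Hebb's rule. The error scale $\alpha/d$, by contrast, belongs to the architecture. Theorem 4 applies to symmetric pseudo-likelihood learning, unlearning, daydreaming and any other procedure that outputs a symmetric matrix, however large its entries.

*Soft modes.* Theorem 3 identifies a source of soft modes that is present for all couplings. Two accurate memories are nearly orthogonal at most sites, so the circle through them almost respects the norm constraints. A quadratic energy cannot have two strict minima at a right angle on a circle.

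*Limitations.* The constants are far from optimal, and Corollary 6 does not cover small $d$ or errors above $\varepsilon_0$. The couplings (5) are not obtained from a local learning rule. Their error is concentrated on the $3n$ sites of the scaffold, and the cue is read only there.

Several questions remain open.

- Does $\alpha_c(\varepsilon,d)/(\varepsilon d)$ have a limit as $d\to\infty$ and then $\varepsilon\to0$?
- Does a learning rule that treats all sites alike, such as pseudo-likelihood, attain the optimal order?
- What replaces the error floor for interactions of higher order, where (6) no longer holds?

## Appendix A: Random matrix estimates

**Lemma 7.** *Let $X$ have $P$ columns made of independent blocks in $\mathbb R^D$, $D\ge3$. Suppose each block is either identically zero or uniform on the unit sphere. Let $E$ be a fixed orthogonal projector of rank $k$. Then $\mathbb E\,X^{\mathsf T}EX$ is diagonal with entries at most $k/D$, and with probability at least $1-2e^{-P}$,*

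$$\|X^{\mathsf T}EX-\mathbb E\,X^{\mathsf T}EX\|\le K(\sqrt{kP}+P)/D .$$

*Proof.* The claim about the mean follows from independence and isotropy. We use the standard concentration on products of spheres [15]. A 1-Lipschitz function $f$ on a product of unit spheres of $\mathbb R^D$ satisfies

$$\operatorname{Var}f\le\frac1{D-2},\qquad\Pr\{|f-\mathbb Ef|>t\}\le2e^{-(D-2)t^2/2}.$$

For a unit vector $c$, the function $f=|EXc|$ is 1-Lipschitz, and $\mathbb Ef^2\le k/D$. With probability at least $1-2e^{-4P}$, it lies within $K\sqrt{P/D}$ of $(\mathbb Ef^2)^{1/2}$. Then $|f^2-\mathbb Ef^2|\le K(\sqrt{kP}+P)/D$. Take a union bound over a $1/4$-net of at most $9^P$ unit vectors. ∎

**Lemma 8.** *Let $\Pi$ be an orthogonal projector with $\max_i\|\Pi_{ii}\|\le1/5$, and let $Q=\mathbb I-\Pi$. For every symmetric $M$ there is a symmetric block-diagonal $\Delta$ with $(Q\Delta Q)_{ii}=M_{ii}$ for all $i$ and $\|\Delta\|\le\frac52\max_i\|M_{ii}\|$.*

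*Proof.* We have

$$(Q\Delta Q)_{ii}=\Delta_{ii}-\Pi_{ii}\Delta_{ii}-\Delta_{ii}\Pi_{ii}+(\Pi\Delta\Pi)_{ii}.$$

Since $-\|\Delta\|\Pi\preceq\Pi\Delta\Pi\preceq\|\Delta\|\Pi$, this map of $\Delta$ is within $3/5$ of the identity in operator norm. Invert it by a Neumann series. ∎

*Proof of Proposition 1.* Add dummy patterns so that $P=N$, and let $\Pi$ project on their span. Apply Lemma 7 to the identity and to each single-site projector. With high probability, $\|\Pi_{ii}\|\le K/d\le1/5$ for all $i$.

Lemma 8 with $M=\Pi$ gives $J=\Pi-Q\Delta Q$ with $J_{ii}=0$ and $\|\Delta\|\le1/2$. Each pattern satisfies $J\xi^\mu=\xi^\mu$. Moreover $\mathbb I-J=Q(\mathbb I+\Delta)Q$ is positive semidefinite, and its kernel is the span of the patterns.

A vector $\Xi c$ is tangent at $\xi^\mu$ only if $c$ lies in the kernel of the matrix $(\xi_i^\mu\cdot\xi_i^\nu)_{i,\nu}$. Given $\xi^\mu$, this matrix has one column of ones, and its other entries are independent with densities. It is almost surely invertible, so the Hessian is positive definite. ∎

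We return to the construction of Section III A. For vectors, write $\|v\|=|v|/\sqrt n$, and let $v_F$ denote the restriction of $v$ to a set of sites $F$.

**Lemma 9.** *With high probability, (4) holds, and for every $\mu$, with $z=z^\mu$ and $T=T_\mu$, we have $|T|\le2qn$ and*

$$\|w_F\|^2\le K(|F|/n+\eta)\|w\|^2\qquad(w\in V,\ F\subset I),\tag{A1}$$

$$\frac1n\sum_i(z_i\cdot w_i)^2\le K\eta\|w\|^2,\qquad\|w_T\|^2\ge\frac q8\|w\|^2\qquad(w\in V,\ w\perp z).\tag{A2}$$

*Proof.* With high probability, $|T_\mu|\le2qn$ and $|T_\mu\setminus T_\nu|\ge qn/2$ for all $\mu\ne\nu$. Condition on such sets.

Lemma 7 gives $\frac n2\mathbb I\preceq Z^{\mathsf T}Z\preceq2n\mathbb I$ and $\|\Xi_O\|^2\le KN$. Hence $\|R\|^2\le KN/n$.

Applied to the projector on the sites of $F$, Lemma 7 gives $\|Z_F\|^2\le K(|F|+\eta n)$. Since $P\ge n$, a union bound over the $2^n$ sets $F$ proves (A1). In particular $\|\Pi_{ii}\|\le K\eta$ for large $n$. Lemma 8 with $M=\Pi-\tau R^{\mathsf T}R$ then gives the bound on $\Delta$.

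For (A2), condition also on $z$. Let $Z'$ be $Z$ with column $\mu$ set to zero. Write $w=Zc$ and $w'=Z'c$, and let $c'$ be $c$ without its entry $\mu$. Since $w\perp z$, the vector $w$ is $w'$ minus its projection on $z$.

Let $E$ project on the span of the single-site vectors $z_i$. Its range contains $z$, and its rank is at most $n\le P$. Lemma 7 gives

$$|Ew|^2\le|Ew'|^2\le K\eta n|c|^2\le K\eta|w|^2 .$$

Next, $w_T=w_T'$. Lemma 7 for the sites of $T$ gives

$$|w_T|^2\ge\bigl[q/2-K(\sqrt{q\eta}+\eta)\bigr]n|c'|^2\ge qn|c'|^2/4 .$$

On the other hand, $|w|^2\le|w'|^2\le2n|c'|^2$. A union bound over $\mu$ finishes the proof. ∎

## Appendix B: Details on the retrieval dynamics

We prove Theorem 2 on the event of Lemma 9. Fix $\mu$, and write $z=z^\mu$ and $T=T_\mu$. Constants in $O(\cdot)$ depend only on $m_0$.

Let $\psi(t)=(\psi^y(t),\psi^x(t))$ be the deviation of the memory sites from $S^\mu$, and put $\delta_t=\|\psi(t)\|$. A gate is *correct* if its spin equals its value in $S^\mu$.

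### 1. Preliminary bounds

*Normalization.* Let $\sigma$ be a unit vector, and let $\hat\sigma$ be a unit vector with $\sigma+v=r\hat\sigma$ for some $r\ge0$. Then

$$|\hat\sigma-\sigma|^2\le|v|^2+3(\sigma\cdot v)^2\le4|v|^2.\tag{B1}$$

To see this, put $c=\hat\sigma\cdot\sigma$. The middle expression equals $(1+3c^2)r^2-8cr+4$. For $c\le0$ it is at least $4$. For $c>0$ it is at least $4(1-c^2)/(1+3c^2)$, which is at least $2-2c$.

*Projections.* Let $\beta\in[-1,1]^I$ have mean $\bar\beta$ over the active sites, and let $|y_i|\le1$ for all $i$. Then

$$\|\Pi(\beta z)-\bar\beta z\|\le K\sqrt\eta,\qquad\|\Pi y_T\|\le Kq.\tag{B2}$$

The first vector lies in $V\cap z^\perp$. Pair it with a unit vector of that space and use (A2). For the second, pair it with a unit vector of $V$ and use (A1) together with $\|y_T\|\le\sqrt{2q}$.

*The field.* Write $u(t)=\Pi y(t)+p(t)$, so that

$$p=\tau R^{\mathsf T}(S_O-Ry)-Q\Delta Qy .$$

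For $t\ge1$, (B1) gives

$$\|S_O(t)-\xi_O^\mu\|\le2\|R\|\,\delta_{t-1}.\tag{B3}$$

By (4), the term $p$ satisfies

$$\|p(t)\|\le K\eta\quad(t\ge0),\qquad\|p(t)\|\le K\eta(\delta_t+\delta_{t-1})\quad(t\ge1).\tag{B4}$$

*Anchors.* Suppose $\Phi(0)>6/n$. Then all anchors equal $e$ at time $1$. They stay there, because $|A\bar x-\theta B\bar g|\le2$. We assume this condition until Step 5. It gives $f_i(t)\in[h,2]$ for $t\ge1$, while $|f_i(0)|\le2$.

### 2. The gates

Suppose that at some time $t\ge1$,

$$u(t)=az+v+v',\qquad a\ge3\kappa,\qquad v\in V,\qquad\|v\|\le q^{3/4}.$$

We claim that the fraction of incorrect gates at time $t+2$ is at most

$$O(q^{-4/3})\bigl(\eta\|v\|^2+\|v'\|^2\bigr).\tag{B5}$$

We have $x_i(t+1)=f_i/\sqrt{f_i^2+|u_i|^2}$. Hence gate $i$ at time $t+2$ equals $e$ if $|u_i(t)|<\kappa f_i(t)$, and $-e$ if $|u_i(t)|>\kappa f_i(t)$. It is therefore correct whenever $|v_i+v_i'|\le\kappa h/2$.

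Let $\phi$ be the fraction of sites where this last inequality fails. By (A1),

$$\phi\,\kappa^2h^2/4\le K(\phi+\eta)\|v\|^2+2\|v'\|^2 .$$

Since $\|v\|^2\le q^{3/2}$ and $h^2=q^{4/3}$, the term $K\phi\|v\|^2$ is absorbed by the left side for small $q$. This proves (B5).

### 3. Contraction

Let $t\ge3$, and suppose $\delta_*=\max(\delta_{t-3},\dots,\delta_t)\le q^{3/4}$. We claim that

$$\delta_{t+1}\le(1-q/24)\,\delta_* .\tag{B6}$$

Apply (B5) at time $t-2$, with $a=\rho$, $v=\Pi\psi^y(t-2)$ and $v'=p(t-2)$. The fraction of incorrect gates at time $t$ is $O(q^{5/3})\delta_*^2$. Each of the corresponding memory sites contributes at most $4$ to $n\delta_{t+1}^2$.

Now put $v=u(t)-\rho z$ and consider the sites whose gate is correct. An active site has field $(\rho z_i+v_i,h)$, to which (B1) applies. A silent site has field $(v_i,2)$, so its next spin is within $|v_i|/2$ of $(0,1)$. Therefore

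$$\delta_{t+1}^2\le\mathcal N(v)^2+O(q^{5/3})\delta_*^2,$$

where the norm $\mathcal N\le2\|\cdot\|$ is defined by

$$\mathcal N(v)^2=\frac1n\sum_{i\notin T}\bigl[|v_i|^2+3(z_i\cdot v_i)^2\bigr]+\frac1{4n}\sum_{i\in T}|v_i|^2 .$$

Write $\Pi\psi^y(t)=\ell z+w$ with $w\perp z$, so that $v=\ell z+w+p(t)$ and $\|w\|\le\delta_*$. On an active site, the unit-norm constraint reads

$$\rho\,z_i\cdot\psi_i^y=-\tfrac12|\psi_i|^2-h\,\psi_i^x .$$

Averaging gives $|\ell|\le K(\delta_*^2+h\delta_*)\le Kh\delta_*$.

The vectors $z$ and $w$ are also orthogonal for $\mathcal N$, because $z$ vanishes on $T$ and $\sum_iz_i\cdot w_i=0$. By (A2),

$$\mathcal N(\ell z+w)^2\le4\ell^2+\Bigl(1-\frac{3q}{32}+K\eta\Bigr)\|w\|^2 .$$

Finally, (B4) gives $\mathcal N(p(t))\le K\eta\delta_*$. Altogether, for small $q$,

$$\delta_{t+1}^2\le\Bigl(1-\frac{3q}{32}+O(q^{4/3})\Bigr)\delta_*^2\le\Bigl(1-\frac q{12}\Bigr)\delta_*^2 .$$

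This proves (B6).

Once four consecutive values of $\delta_t$ are at most $q^{3/4}$, their running maximum shrinks by the factor $1-q/24$ every four steps. The outputs and gates follow by (B3) and (B5). This gives convergence to $S^\mu$ at the rate stated in Theorem 2.

### 4. The first eight steps

Write $\Pi y(t)=a_tz+w(t)$ with $w(t)\perp z$. Note that $a_t\le1$. Suppose that

$$a_0\ge m_0/2,\qquad\|w(0)\|\le Kq.\tag{B7}$$

We show that the dynamics enters the region of Step 3.

On active sites, compare the field $(u_i(t),f_i(t))$ with $(a_tz_i,f_i(t))$, whose norm is at least $a_t$. By (B1),

$$y(t+1)=\beta z+r+y_T(t+1),\qquad\|r\|\le\frac{2\|w(t)+p(t)\|}{a_t},$$

where

$$\beta_i=\frac{a_t}{\sqrt{a_t^2+f_i(t)^2}}\in[a_t/3,1].$$

Then (B2) and (B4) give

$$|a_{t+1}-\bar\beta|+\|w(t+1)\|\le K\,\frac{q+\|w(t)\|}{a_t}.\tag{B8}$$

By induction, for small $q$ and $t\le7$,

$$a_t\ge4^{-t}m_0/2\ge3\kappa,\qquad\|w(t)\|=O(q).$$

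By (B5), all but a fraction $O(q^3)$ of the gates are correct at each of the times $3,\dots,7$. For $3\le t\le6$, it follows that

$$\bar\beta=\frac{a_t}{\sqrt{a_t^2+h^2}}+O(q^3)=\rho+O(q).$$

Hence (B8) gives $\|u(t)-\rho z\|=O(q)$ for $4\le t\le7$. Applying (B1) at the sites with correct gates, we obtain $\delta_5,\dots,\delta_8=O(q)$. These values are below $q^{3/4}$ for small $q$, as required.

### 5. Initial conditions

*Arbitrary perturbations.* If $|S(0)-S^\mu|^2\le q^2n$, then $a_0\ge1/2$, $\|w(0)\|\le q$ and $\bar b\ge1-q$. Both (B7) and $\Phi(0)>6/n$ hold. This proves part 2.

*Random cues.* On the active sites, the signal part of the cue (3) is $\beta z$, where $\beta_i$ is $m$ times the length of the $\mathbb R^D$-component of $\xi_i^\mu$. With high probability $\bar\beta\ge0.9\,m$. The projections of this part and of the signal on the silent sites are controlled by (B2).

Let $\pi^y$ be the $\mathbb R^D$-component of the noise on the memory sites. Conditionally on the patterns and silent sets,

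$$\mathbb E\|\Pi\pi^y\|^2\le P/(nD)\le\eta .$$

The variance bound in the proof of Lemma 7 gives $\|\Pi\pi^y\|\le2\sqrt\eta$ with high probability. Thus (B7) holds.

Under the joint law of pattern and cue, the initial spins are independent and uniform. The event $|\Phi(0)|\le6/n$ confines $\sum_jb_j$ to an interval of length $2$ whose position is independent of the anchors. By the central limit theorem, its probability tends to zero.

If $\Phi(0)>6/n$, the dynamics converges to $S^\mu$. If $\Phi(0)<-6/n$, it converges to the mirror image, by symmetry. This proves part 3.

### 6. The Hessian

All fields are nonzero at $S^\mu$, so the versor map is smooth nearby. Its derivative there is $\Lambda^{-1}\mathcal PJ$, where $\mathcal P$ projects on the tangent space.

For starting points sufficiently close to $S^\mu$, Step 3 applies from $t=3$, and all gates are correct from that time on. Hence, for $t\ge4$,

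$$|S(t)-S^\mu|\le C_N(1-q/24)^{t/4}\,|S(0)-S^\mu| ,$$

with $C_N$ independent of $t$. Differentiating at $S^\mu$ and letting $t\to\infty$ shows that the derivative has spectral radius at most $1-q/96$.

The derivative is self-adjoint for the inner product $v\cdot\Lambda v'$. Therefore $\Lambda-J\succeq(q/96)\Lambda$ on the tangent space. By the table in Section III A, every local field is at least a constant, depending on $m_0$, times $\varepsilon$. This proves part 1. ∎

## Appendix C: Gaussian neighbourhoods of algebraic sets

We prove Lemma 5. The general tube estimates of Lotz and of Basu and Lerario [16] contain powers of the ambient dimension, which we cannot afford. We instead combine a lower bound on the volume of a complex variety with an upper bound from Bézout's theorem. Demmel [17] used this strategy for condition numbers.

We use the following theorem of Brendle and Hung [18]. *An $\ell$-dimensional minimal submanifold of the unit ball, with boundary on the unit sphere and passing through a point $y$, has volume at least $\omega_\ell(1-|y|^2)^{\ell/2}$.* Here $\omega_\ell$ is the volume of the unit ball of $\mathbb R^\ell$.

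Identify $\mathbb C^{a+m}$ with $\mathbb R^L$, and put $j=2k$. For a regular value $t$ of $F$, the set $M_t=F^{-1}(t)$ is a closed complex submanifold, hence minimal, of real dimension $\ell=L-j$. Let $\mathcal V_x$ be its normal space at $x$.

Let $E$ be the projector on the real subspace $\mathbb R^a\times\{0\}$, and put $\Sigma=s\mathbb I+E$. Write $\varphi_\Sigma$ and $\varphi_s$ for the centered Gaussian densities with covariances $\Sigma$ and $s\mathbb I$.

### 1. Lower bound on the weighted volume

Suppose $M_t$ passes within distance $r$ of a point $b$. For almost every $\varrho>r$, the Brendle–Hung theorem bounds the volume of $M_t$ in the ball of radius $\varrho$ about $b$ from below by $\omega_\ell(\varrho^2-r^2)^{\ell/2}$. Integrating over $\varrho$,

$$\int_{M_t}\varphi_s(x-b)\ge(2\pi s)^{-L/2}\int_r^\infty\omega_\ell(\varrho^2-r^2)^{\ell/2}\,\frac\varrho s\,e^{-\varrho^2/2s}\,d\varrho=(2\pi s)^{-k}e^{-r^2/2s}.$$

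Take $b=(G,0)$ and average over $G$. This gives

$$\Pr\{\operatorname{dist}((G,0),M_t)<r\}\le(2\pi s)^k\,e^{r^2/2s}\int_{M_t}\varphi_\Sigma .\tag{C1}$$

### 2. Upper bound on the weighted volume

Let $Y$ be an $L\times(j+1)$ matrix with independent $N(0,\Sigma)$ columns. Let $\mathbb S^j$ be the unit sphere of $\mathbb R^{j+1}$.

By Bézout's theorem, the equation $F(Yu)=t$ has at most $2\cdot3^j$ nondegenerate solutions $u\in\mathbb S^j$. The area formula then gives, for every Borel set $\mathcal B\subset\mathbb R^j$,

$$\int_{\mathbb S^j}\mathbf 1_{\mathcal B}(F(Yu))\,\bigl|\det\bigl(DF(Yu)\,Y|_{u^\perp}\bigr)\bigr|\,du\le2\cdot3^j\,|\mathcal B| .$$

For fixed $u$, the vector $Yu$ has law $N(0,\Sigma)$ and is independent of $Y|_{u^\perp}$. Given $Yu=x$, the absolute determinant has mean $c_j\det(DF\,\Sigma\,DF^{\mathsf T})^{1/2}$. Here $c_j=2^{j/2}\Gamma(\frac{j+1}2)/\sqrt\pi$ is the mean absolute determinant of a standard Gaussian $j\times j$ matrix, and $c_j|\mathbb S^j|=2(2\pi)^k$.

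At regular points,

$$\det(DF\,\Sigma\,DF^{\mathsf T})=\det(DF\,DF^{\mathsf T})\det(\Sigma|_{\mathcal V_x}),$$

where $\Sigma|_{\mathcal V_x}$ is the restricted quadratic form. Take expectations and apply the coarea formula. Since $\mathcal B$ is arbitrary, for almost every $t$,

$$\int_{M_t}\varphi_\Sigma(x)\,\det(\Sigma|_{\mathcal V_x})^{1/2}\le9^k(2\pi)^{-k}.\tag{C2}$$

The space $\mathcal V_x$ is complex of dimension $k$. Its intersection with $\mathbb C^a\times\{0\}$ has complex dimension at least $k-m$. On that intersection,

$$|Ev|^2+|E(iv)|^2=|v|^2 ,$$

so the eigenvalues of the form $E$ are symmetric about $1/2$ there.

By the min–max principle, at least $k-m$ of the $2k$ eigenvalues of $\Sigma|_{\mathcal V_x}$ are at least $1/2$. All of them are at least $s$. Hence

$$\det(\Sigma|_{\mathcal V_x})\ge2^{-(k-m)}s^{k+m}.$$

Combining this with (C1) and (C2), we obtain for almost every $t$

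$$\Pr\{\operatorname{dist}((G,0),M_t)<r\}\le9^k\,e^{r^2/2s}\,(2s)^{(k-m)/2}.\tag{C3}$$

### 3. Passage to the zero set

By Sard's theorem, we can choose regular values $t\to0$ that satisfy (C3). By the implicit function theorem, every full-rank zero of $F$ is a limit of points of the corresponding sets $M_t$. Fatou's lemma extends (C3) to the set of full-rank zeros.

Finally, apply this result to $F(x,w/\zeta)$ for $\zeta>0$. It bounds the probability that some full-rank zero $(x,w)$ of $F$ satisfies

$$|x-G|^2+\zeta^2|w|^2<r^2 .$$

As $\zeta\downarrow0$, these events increase to the event $\operatorname{dist}(G,\mathcal Z)<r$. ∎
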